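# On the Existence of Convex Scores for Causal Location-Scale Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a location-scale noise model (LSNM) $Y=f(X)+g(X)N$ with Gaussian noise, a change of parameters makes the log-likelihood concave. Cause and effect can then be separated by comparing two convex regression problems. We determine for which other noise laws this is possible. We allow any regular loss, any parametrization and any score for the marginals, and ask only that the true direction wins on every identifiable pair. Under mild regularity conditions there are three regimes. A convex score with two outputs exists if and only if the noise is log-concave. One with finitely many outputs exists whenever the tails decay at least like a stretched exponential, even if the noise is multimodal. If a tail follows a power law, as for Student-$t$ noise, no finite number of outputs suffices.

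## 1 Introduction

The joint law of two variables does not by itself reveal which one causes the other. It can do so once the mechanism is restricted, for instance to additive noise (Hoyer et al., 2009). LSNMs also let the cause rescale the noise, and they remain identifiable outside exceptional cases (Khemakhem et al., 2021; Strobl & Lasko, 2022; Immer et al., 2023).

A score-based method fits a regression in each direction and compares the two optimal values. Both optima should be global, because a poor local optimum can reverse the decision. Immer et al. (2023) achieved this for Gaussian noise. They modeled the natural parameters, in which the log-likelihood is jointly concave, and left the non-Gaussian case for future work.

Keeping the Gaussian likelihood for other noise laws is unsafe, since it can prefer the wrong direction even with infinite data (Schultheiss & Bühlmann, 2023; Sun & Schulte, 2023). Switching to, say, a Student-$t$ likelihood (Tran et al., 2024) gives a non-concave objective. That alone proves little, as the Gaussian likelihood is not concave in mean and variance either.

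This leaves three questions. *Which losses* always find the causal direction? For which noise laws can a *reparametrization* make the likelihood concave? And where none can, do *additional outputs* of the regression model help?

**Contributions** We answer all three questions. In Sec. 2, we show that a score that always finds the causal direction must agree with the log-likelihood on the location-scale family of the noise.

In Sec. 3, we prove that a concave parametrization of this likelihood, with any finite number of parameters, exists only for log-concave noise. This is a converse to the classical results of Pratt (1981) and Burridge (1981). We then show that log-concavity is unnecessary once the model may output more than a location and a scale. Every smooth likelihood with stretched-exponential or lighter tails has a finite-dimensional convex relaxation that preserves its causal guarantee.

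In Sec. 4, we combine these results with a lower bound for heavy tails. This gives our main result, Theorem 4, which classifies noise laws by the number of outputs that a convex score needs. All proofs are in Appendix A.

## 2 Scores for LSNMs

Let $q$ be the noise density, $\rho=-\log q$, and $\mathbb H=\mathbb R\times(0,\infty)$. For $z=(\mu,\sigma)\in\mathbb H$, write

$$p_z(y)=\frac1\sigma\, q\Big(\frac{y-\mu}{\sigma}\Big),\qquad \ell(z,y)=-\log p_z(y),$$

and let $\mathbb E_z$ denote expectation under $p_z$. For a density $P$, let $h(P)$ be its differential entropy and $\operatorname{dist}(P)=\inf_z\|P-p_z\|_1$.

**Definition 1 (LSNM with noise $q$).** The class $\mathcal P_q$ consists of the laws of $(X,Y)$ with $Y=f(X)+g(X)N$. Here $N\sim q$ is independent of $X$, the cause has a density of finite entropy, and $(f,g)$ is measurable with values in a compact subset of $\mathbb H$. Such a law is *identifiable* if it has no representation $X=\tilde f(Y)+\tilde g(Y)\tilde N$ with $\tilde g>0$ and $\tilde N$ independent of $Y$, whatever the law of $\tilde N$.

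We use a domination condition of the usual Cramér type. Call a measurable $\Lambda:\mathbb H\times\mathbb R\to\mathbb R$ *regular* if it has two properties:

- For each $z$ and almost every $y$, the function $\Lambda(\cdot,y)$ is $C^1$ near $z$.
- For each compact rectangle $K\subset\mathbb H$ there is a finite function $B$ with $\int B^2p_K<\infty$, where $p_K=\max_{z\in K}p_z$, such that $\Lambda(\cdot,y)$ is bounded by $B(y)$ and $B(y)$-Lipschitz on $K$.

**Assumption 1.** The density $q$ is positive and continuous, $q(u)=O(|u|^{-1-\delta})$ for some $\delta>0$, and $\ell$ is regular.

Assumption 1 is in force throughout. It covers Gaussian, Laplace, logistic, Gumbel and Student-$t$ noise, as well as finite Gaussian mixtures.

**Definition 2 (Score).** A *score* consists of a set $C$ of outputs, a loss $L:C\times\mathbb R\to\mathbb R$ measurable in its second argument, and an arbitrary real functional $M$ of marginal laws. It assigns

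$$R_{X\to Y}=M(P_X)+\inf_r\mathbb E\,L(r(X),Y),$$

and symmetrically $R_{Y\to X}$. The infimum runs over measurable $r:\mathbb R\to C$ with finitely many values, and an expectation whose positive part diverges counts as $+\infty$. The score is

- *regular* if each $\mathbb E_zL(\cdot,Y)$ has a minimizer $\theta_z$ such that $\Lambda(z,y)=L(\theta_z,y)$ is regular;
- *sound* if $R_{X\to Y}<R_{Y\to X}$ for every identifiable law in $\mathcal P_q$;
- *convex with $k$ outputs* if it is regular, $C\subseteq\mathbb R^k$ is convex, each $L(\cdot,y)$ is convex, and $z\mapsto\theta_z$ is continuous.

For a convex score, fitting the outputs as linear functions of any feature map is a convex problem. The Gaussian likelihood of Immer et al. (2023) has two outputs. Our first result shows that soundness determines the loss at the optimal outputs.

**Theorem 1.** *If a score is regular and sound, then there are $c>0$ and a function $\Lambda_0$ such that, for almost every $y$ and all $z$,*
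$$L(\theta_z,y)=c\,\ell(z,y)+\Lambda_0(y).$$

The proof uses only pairs in which $X$ and $Y$ have the same law, so no marginal correction can repair another loss. For example, quantile losses are excluded for every $q$. Their derivative in $\mu$ is bounded, whereas that of $\ell$ scales like $1/\sigma$.

Theorem 1 leaves the loss free at outputs other than the $\theta_z$. The following definition describes a safe way to use this freedom.

**Definition 3 (Faithful relaxation).** A loss $L$ is a *faithful relaxation* of $\ell$ if there are outputs $\theta_z$ with $L(\theta_z,\cdot)=\ell(z,\cdot)$, and a constant $c>0$ such that for all $\theta\in C$ and all densities $P$,

$$\int e^{-L(\theta,y)}\,dy\le1,\qquad \mathbb E_P\big[L(\theta,Y)+\log P(Y)\big]\ge c\operatorname{dist}(P)^2. \tag{1}$$

**Lemma 1.** *A faithful relaxation, together with $M=h$, is a regular and sound score.*

By Pinsker's inequality, $\ell$ is a faithful relaxation of itself. In that case Lemma 1 is the likelihood argument of Zhang et al. (2015) and Immer et al. (2023).

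## 3 Convex Estimation of LSNMs

If $\rho$ is convex, the parameters $\theta=(\mu/\sigma,1/\sigma)$ give the convex loss

$$\ell=\rho(\theta_2y-\theta_1)-\log\theta_2 \tag{2}$$

(Olsen, 1978; Pratt, 1981; Burridge, 1981). The Gaussian natural parameters show that other choices can work too. One might therefore hope to find, for each noise law, a parametrization tailored to it. The next theorem rules this out.

**Theorem 2.** *Let $C\subseteq\mathbb R^k$ be convex, and let $\pi:C\to\mathbb H$ be any map such that $\theta\mapsto\ell(\pi(\theta),y)$ is convex for every $y$. If this function is unbounded below for three distinct values of $y$, then $q$ is log-concave. In particular, a surjective map with the convexity property exists if and only if $q$ is log-concave.*

Nothing is assumed about the smoothness or injectivity of $\pi$. It could, for instance, map all weights of a network to its prediction at a fixed input.

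The number three is sharp. For Cauchy noise and $\pi(\theta)=(\tanh\theta,1/\cosh\theta)$, the loss equals

$$\log\big((y-1)^2e^{\theta}+(y+1)^2e^{-\theta}\big)$$

up to a constant. This is convex, and it is unbounded below exactly for $y=\pm1$. Cauchy noise also shows that Theorem 2 cannot be proved by exhibiting spurious optima for iid samples. Its likelihood is unimodal (Copas, 1975) and even geodesically concave (Auderset et al., 2005).

We next allow outputs that do not stand for a single location and scale. Here the tails of the noise become decisive.

**Assumption 2.** The function $\rho$ is $C^3$, its third derivative grows at most polynomially, and the limits $\alpha_\pm=\lim_{u\to\pm\infty}\log\rho(u)/\log|u|$ exist. We call $\alpha=\min(\alpha_-,\alpha_+)$ the *tail exponent*.

Tails like $\exp(-|u|^{a})$ have $\alpha=a$, and a power-law tail gives $\alpha=0$.

**Theorem 3.** *Let Assumption 2 hold with $\alpha>0$. Then there are a finite $k$ and a continuous map $\varphi:\mathbb H\to\mathbb R^k$ such that*

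$$L(\theta,y)=\inf\Big\{\int\ell(z,y)\,d\nu(z)\ :\ \int\varphi\,d\nu=\theta\Big\} \tag{3}$$

*is a faithful relaxation of $\ell$ on $C=\operatorname{conv}\varphi(\mathbb H)$, with $\theta_z=\varphi(z)$. The infimum is over finitely supported probability measures on $\mathbb H$, and $L$ is convex in $\theta$.*

Convexity of (3) is immediate. The difficulty is that the measure $\nu$ may depend on $y$. This lowers the loss and could favor the anti-causal direction. We show that finitely many moments prevent this, simultaneously at all locations and scales. The first group of moments controls the tails and comes from a fractal embedding of the real line. The second group resolves the shape of $\rho$ locally and is reused in distant parts of $\mathbb H$.

## 4 Cause-Effect Inference

Let $\kappa(q)$ be the least number of outputs of a sound convex score, with $\kappa(q)=\infty$ if there is none.

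**Theorem 4.**

1. *We have $\kappa(q)\ge2$, with equality if and only if $q$ is log-concave.*
2. *Under Assumption 2, $\kappa(q)<\infty$ if and only if $\alpha>0$. In that case $\kappa(q)\ge1/\alpha$.*

### 4.1 Examples

| Noise | $\kappa(q)$ |
|---|---|
| Gaussian, Laplace, logistic, Gumbel | $2$ |
| Finite Gaussian mixture that is not log-concave | finite, at least $3$ |
| $q(u)\propto\exp(-(1+u^2)^{\alpha/2})$ with $0<\alpha<1$ | finite, at least $\max(3,1/\alpha)$ |
| Student-$t$ with any number of degrees of freedom | $\infty$ |

The approach of Immer et al. (2023) thus extends in its two-output form exactly to log-concave noise, through (2). With more outputs, it extends to multimodal noise. For Student-$t$ noise, it cannot be rescued by adding quantiles, shape parameters or any other finite set of outputs.

### 4.2 Scope

Our statements concern population scores for a given noise law. They are unchanged if Definition 1 admits only smooth $f$ and $g$ (Remark 1 in Appendix A.1). The negative results use that a single score must serve all locations and scales. They do not apply to methods that test the independence of residuals, and so they give a reason to prefer such methods under heavy tails. Theorem 3 is an existence result, and we do not claim that its value of $k$ is practical.

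## 5 Related Work

Identifiability of LSNMs was established for Gaussian noise by Khemakhem et al. (2021), and for general noise by Strobl & Lasko (2022) and Immer et al. (2023). Recent work treats graphs (Xia et al., 2026) and nonparametric residuals (Klippert et al., 2026). Tagasovska et al. (2020) score directions by quantile losses. The results closest to Theorem 1 are those of Schultheiss & Bühlmann (2023) and Sun & Schulte (2023), who exhibit failures of misspecified likelihoods. Theorem 1 covers all regular losses and all marginal terms. Its Cauchy–Schwarz step is the one behind the optimality theorem of Godambe (1960).

Known results on concave heteroscedastic likelihoods give sufficient conditions. Besides (2), these include the natural Gaussian parameters (Le et al., 2005) and convex reparametrizations of multivariate regression (Zhao & Feng, 2026). Feng et al. (2024) find the most efficient convex loss for linear regression with non-log-concave noise, in a fixed parametrization. Sablica et al. (2026) characterize concavity within a class of categorical links. We know of no earlier necessary condition that holds for all parametrizations of a location-scale family.

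The number $\kappa(q)$ is modeled on the convex calibration dimension of Ramaswamy & Agarwal (2016); see also Finocchiaro et al. (2021). Formula (3) is a moment relaxation in the spirit of Lasserre (2001), and our global moments use the embedding theorem of Assouad (1983). The lower bound compares volumes of shrunken copies of a convex body, a device we take from Blum & Kalai (1999).

## 6 Conclusion

We determined when cause and effect in an LSNM can be found by comparing convex regression problems. Log-concavity of the noise decides whether two outputs suffice, and its tails decide whether finitely many do. Two problems remain open: the exact value of $\kappa(q)$ in the intermediate regime, and small explicit relaxations for cases such as two-component Gaussian mixtures.

## A Theoretical Results

### A.1 Preliminaries

We identify $\mathbb H$ with the group of maps $u\mapsto\mu+\sigma u$, whose identity is $e=(0,1)$. We use two basic facts.

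**(F1)** Suppose $z_n$ leaves every compact subset of $\mathbb H$. Then along a subsequence, either $p_{z_n}\to0$ pointwise, or $z_n\to(y^*,0)$ for some $y^*$ and $p_{z_n}\to0$ off $y^*$. This follows from $p_z\le\max q/\sigma$ and from $p_z(y)=|u|q(u)/|y-\mu|$, where $u=(y-\mu)/\sigma$. The map $z\mapsto p_z$ is also injective and, by Scheffé's lemma, continuous in $L^1$. Hence it is a homeomorphism onto a closed subset of $L^1$.

**(F2)** Let $\Lambda$ be regular, $\psi=\nabla_z\Lambda$ and $S=\nabla_z\ell$. Inside a compact rectangle $K$, dominated convergence shows that $z\mapsto\Lambda(z,\cdot)$ and $z\mapsto p_z/p_K$ are $C^1$ maps into $L^2(p_K)$. Their derivatives are $\psi$ and $-Sp_z/p_K$.

For $v\ne0$, the function $v\cdot S(z,\cdot)$ is not almost everywhere zero. Otherwise, by equivariance, $p_z$ would be constant along an orbit of a one-parameter subgroup, contradicting injectivity. In particular, $\|p_z-p_e\|_1\ge c_K|z-e|$ on each compact set $K$.

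The next lemma supplies test cases on which the marginal term cancels.

**Lemma 2.** *Let $z(\cdot)=(f,g)$ be a non-constant step function, equal to $z_i$ on finitely many intervals $I_i$ of positive length. There is a mixture $P=\sum_i\omega_ip_{z_i}$ with $\omega_i=P(I_i)$ such that $X\sim P$ gives $Y\sim P$. This pair is an identifiable member of $\mathcal P_q$. Hence every regular sound score satisfies*

$$\mathbb E\,\Lambda(z(X),Y)<\mathbb E\,L(r(Y),X)\quad\text{for all finitely valued } r. \tag{4}$$

**Proof:** Take $\omega$ stationary for the positive stochastic matrix $(\int_{I_j}p_{z_i})_{ij}$. Then $P(I_j)=\omega_j$, so $Y\sim P$. The entropy is finite because $P$ is bounded and $-\log P\le\max_i\ell(z_i,\cdot)$.

The density of $X$ given $Y=y$ is proportional to $P(x)p_{z(x)}(y)$. At a breakpoint between $z_i\ne z_j$, its one-sided limits have ratio $p_{z_j}(y)/p_{z_i}(y)$. This is a non-constant continuous function of $y$, so it takes infinitely many values on every set of full measure. But the increasing affine images of one such density share one finite set of jump ratios. Thus no backward LSNM exists.

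Finally, $M(P_X)=M(P_Y)$, and $x\mapsto\theta_{z(x)}$ attains the forward infimum. This gives (4). $\square$

**Remark 1.** Suppose soundness is required only for smooth mechanisms. Approximate $z(\cdot)$ almost everywhere by smooth $z_n(\cdot)$ with values in a fixed rectangle $K$. By Doeblin's condition, each has a stationary density $P_n\le p_K$. Every weak limit of the $P_n$ is stationary for $z(\cdot)$ and hence equals $P$. The stationarity equation then gives $P_n\to P$ pointwise.

The backward conditionals therefore converge in $L^1$. By the convergence of types theorem, the smooth pairs are identifiable for large $n$. Fatou's lemma now yields (4) with "$\le$" whenever the losses of $r$ are bounded above by a $p_K$-integrable function. This weak form suffices below, except for excluding $c=0$ in Theorem 1, where any one of the smooth identifiable pairs can be used directly.

### A.2 Proof of Theorem 1

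Fix $z_0$ inside a rectangle $K$. Norms and expectations $\mathbb E_0$ refer to $p_{z_0}$, and we write $\psi_v=v\cdot\psi(z_0,\cdot)$ and $S_v=v\cdot S(z_0,\cdot)$.

*Step 1: Excess risk.* Optimality of $\theta_z$ gives $\mathbb E_z\psi(z,Y)=0$. Put $D(z,z')=\mathbb E_z[\Lambda(z',Y)-\Lambda(z,Y)]\ge0$ and $z_t=z+t(z'-z)$. Then

$$D(z,z')=\int_0^1\!\!\int(z'-z)\cdot\psi(z_t,y)\,\big(p_z(y)-p_{z_t}(y)\big)\,dy\,dt.$$

By (F2), with $A(v)=\mathbb E_0[\psi_vS_v]$,

$$D(z_0+\varepsilon a,z_0+\varepsilon b)=\tfrac12\varepsilon^2A(b-a)+o(\varepsilon^2). \tag{5}$$

In particular, $A\ge0$.

*Step 2: Weak mechanisms.* Let $a,b:\mathbb R\to\mathbb R^2$ be step functions with values $a_i$ on $I_i$ and $b_j$ on $J_j$, where $a$ is non-constant. Apply (4) with $z_i=z_0+\varepsilon a_i$, and with $r=\theta_{z_j'}$ on $J_j$, where $z_j'=z_0+\varepsilon b_j$.

Since $X$ and $Y$ have the same law, we may subtract $\Lambda(z_0,\cdot)$ from the loss. Then $\Lambda(z_j',\cdot)=\varepsilon\psi_{b_j}+o(\varepsilon)$ in $L^2(p_K)$. The right side of (4) is

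$$\sum_{i,j}\Big(\int_{J_j}p_{z_i}\Big)\int_{I_i}\Lambda(z_j',x)P(x)\,dx,\qquad\text{where}\quad\int_{J_j}p_{z_i}=\int_{J_j}p_{z_0}-\varepsilon\,\mathbb E_0[S_{a_i}1_{J_j}]+o(\varepsilon).$$

The contribution of the terms $\int_{J_j}p_{z_0}$, minus the left side of (4), equals $\sum_{i,j}\omega_i(\int_{J_j}p_{z_0})D(z_i,z_j')$. As $\varepsilon\to0$, we have $\omega_i\to\int_{I_i}p_{z_0}$ and $P/p_K\to p_{z_0}/p_K$ in $L^2(p_K)$. Dividing by $\varepsilon^2$ and using (5), we obtain, for independent $U,U'\sim p_{z_0}$,

$$\mathbb E\big[(a(U)\cdot S(z_0,U'))\,(b(U')\cdot\psi(z_0,U))\big]\le\tfrac12\,\mathbb E\,A\big(b(U')-a(U)\big).$$

Both sides are continuous in $a,b\in L^2(p_{z_0})$, so this holds for all such $a,b$.

*Step 3: Proportional gradients.* For $v,w\neq0$, take the centered functions $a=\lambda\psi_w\,v$ and $b=S_v\,w$. For every real $\lambda$,

$$2\lambda\|\psi_w\|^2\|S_v\|^2\le\lambda^2\|\psi_w\|^2A(v)+\|S_v\|^2A(w).$$

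The discriminant gives $\|\psi_w\|^2\|S_v\|^2\le A(v)A(w)$. For $w=v$ this forces equality in Cauchy–Schwarz, so $\psi_v=c_vS_v$ with $c_v\ge0$. The general inequality then reads $c_w^2\le c_vc_w$. Exchanging $v$ and $w$ and adding gives $c_v=c_w$. Thus $\psi(z,\cdot)=c(z)S(z,\cdot)$ almost everywhere, for every $z$.

*Step 4: The factor is constant.* By (F2), we can choose bounded, compactly supported $\phi_1,\phi_2$ such that $G_i(z)=\int\phi_i\,\ell(z,\cdot)$ are $C^1$ coordinates near $z_0$. The functions $F_i(z)=\int\phi_i\,\Lambda(z,\cdot)$ satisfy $dF_i=c\,dG_i$. Hence $F_1$, and with it $c$, locally depends only on $G_1$. Likewise $c$ depends only on $G_2$, so $c$ is constant on $\mathbb H$.

It follows that $\Lambda(z,\cdot)-c\,\ell(z,\cdot)$ equals a fixed function $\Lambda_0$ almost everywhere. By continuity in $z$, one null set serves all $z$. If $c=0$, a constant $r=\theta_z$ would give equality in (4). So $c>0$. $\square$

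### A.3 Proof of Lemma 1

By (1), $\theta_z$ minimizes $\mathbb E_zL(\cdot,Y)$, so the score is regular. For a law in $\mathcal P_q$, the joint entropy $h(X,Y)=h(P_X)+\mathbb E\,\ell(z(X),Y)$ is finite. So is $h(P_Y)$, because $P_Y\le p_K$ and $-\log P_Y\le B$ for a suitable rectangle $K$.

Approximating $z(\cdot)$ uniformly by finitely valued functions gives $R_{X\to Y}\le h(X,Y)$. Applying (1) conditionally on $Y$ gives

$$R_{Y\to X}\ge h(X,Y)+c\,\mathbb E\operatorname{dist}(P_{X|Y})^2.$$

If the last term vanishes, then by (F1), $P_{X|Y=y}=p_{\tilde z(y)}$ almost surely for a measurable $\tilde z$. This is a backward LSNM, so the law is not identifiable. $\square$

### A.4 Proof of Theorem 2

Sufficiency of log-concavity is (2). A surjective $\pi$ makes the loss unbounded below for every $y$, so it remains to prove the first assertion. The idea is to find segments in $C$ along which the scale is nearly constant and the location moves at nearly constant speed.

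Translate $q$ so that $\rho$ is minimal at $0$, adjusting $\mu$ accordingly. Write $\ell_y=\ell(\pi(\cdot),y)$. A convex function has the same infimum over the relative interior of its domain, so we may assume that $C$ is open and contains $0$. Then each $\ell_y$ is continuous, and so is $\pi$, by Scheffé's lemma and (F1). Take $k$ minimal subject to the hypotheses.

*Step 1: Rays.* Suppose $|\theta_n|\to\infty$, $\theta_n/|\theta_n|\to v$, and $\ell_y(\theta_n)$ is bounded above. By convexity, for all $\theta\in C$ and $t\ge0$,

$$\theta+tv\in C\quad\text{and}\quad\ell_y(\theta+tv)\le\ell_y(\theta). \tag{6}$$

If $\pi(\theta_n)$ stayed in a compact set, (6) would hold for all $y$. Two densities that are ordered pointwise are equal, so $\pi$ would factor through the projection along $v$. This contradicts minimality of $k$. Hence $\pi(\theta)$ leaves every compact set as $|\theta|\to\infty$.

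If $\ell_y$ is unbounded below, a minimizing sequence is unbounded. By (6) and (F1), any limiting direction $v$ of it satisfies $\pi(rv)\to(y,0)$ as $r\to\infty$. The three given values of $y$ thus yield three distinct unit vectors. Choose two that are not antipodal, say $v$ and $v'$, with limits $(\bar y,0)$ and $(\bar y',0)$. Define

$$\gamma_r(s)=\pi\big(r((1-s)v+sv')\big),\qquad s\in[0,1].$$

These curves leave every compact set, uniformly in $s$. Fix $0<d_0<|\bar y-\bar y'|$. For each $\varepsilon>0$ and large $r$, the curve starts in the box $(\bar y-d_0,\bar y+d_0)\times(0,\varepsilon)$, ends outside it, and avoids its top. So it exits through a vertical side. Along a sequence $\varepsilon\to0$, $r\to\infty$, this is always the same side.

Consequently, for all $y$ in an open interval, the cone spanned by $v$ and $v'$ contains points with $\mu=y$ and $\sigma$ arbitrarily small. For these $y$, the function $\ell_y$ is unbounded below on the cone, so $\gamma_r(s)\to(y,0)$ for some $s=s(y)$. By the Erdős–Szekeres theorem, we find $s_1<\dots<s_9$ with $\gamma_r(s_i)\to(y_i,0)$ and $(y_i)$ strictly monotone.

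*Step 2: The scale is quasi-concave along segments.* Suppose not. By continuity, some segment has the same scale at both ends, equal to $\lambda>1$ times the scale at an interior point. Put $\bar\rho(U)=\max_{|u|\le U}\rho(u)$. Convexity of all $\ell_y$ gives

$$\bar\rho(U)\le\log\lambda+\bar\rho(U/\lambda+b)$$

for a constant $b\ge0$. For $U_n=\lambda^n+b\lambda/(\lambda-1)$, this yields $\bar\rho(U_n)\le n\log\lambda+\bar\rho(U_0)$. Hence $\rho(u)\le\log|u|+O(1)$ for large $|u|$, and $q$ is not integrable. This is a contradiction.

So along $\gamma_r$, the scale is nondecreasing on $[s_1,s_5]$ or nonincreasing on $[s_5,s_9]$. Pass to a subsequence of $r$, and reverse $s$ or reflect the real line if necessary. We may then assume that $y_1<\dots<y_5$ and that $\sigma(s)$ is nondecreasing on $[s_1,s_5]$, where $\gamma_r=(\mu,\sigma)$. In particular, $\sigma\to0$ uniformly there.

*Step 3: The curve is nearly horizontal.* Fix $d>0$ and put $t_0=s_2$. Let $t_{j+1}$ be the first time in $(t_j,s_5]$ at which

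$$|\mu-\mu(t_j)|=d\,\sigma(t_j)\quad\text{or}\quad\sigma=2\sigma(t_j),$$

and stop when there is no such time. For each $r$ there are finitely many steps. We claim that for each $\varepsilon>0$ and all large $r$, every step satisfies

$$\mu(t_{j+1})=\mu(t_j)+d\,\sigma(t_j),\qquad1\le\sigma(t_{j+1})/\sigma(t_j)\le1+\varepsilon. \tag{7}$$

Otherwise, along a sequence of $r$, consider the first step $j$ that violates (7). Then $\mu(t_j)\ge\mu(s_2)$. Each $y\in[\mu(s_1),\mu(t_j))$ equals $\mu(s)$ for some $s\in[s_1,t_j)$. Viewing $\ell_y$ as a function of $s$,

$$\ell_y(s)=\min\rho+\log\sigma(s)\le\ell_y(t_j).$$

Convexity therefore gives $\ell_y(t_{j+1})\ge\ell_y(t_j)$.

Standardize so that $\gamma_r(t_j)=e$. These values of $y$ then fill an interval $[-U,0)$ with $U\to\infty$. Along a subsequence, $\gamma_r(t_{j+1})$ tends to a point $(m,\lambda)$ with $\lambda\ge1$, and with $|m|=d$ or $\lambda=2$. In the limit, $p_{(m,\lambda)}\le q$ on $(-\infty,0)$.

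Integrate this inequality. The distribution function of $q$ is strictly increasing, so $(y-m)/\lambda\le y$ for all $y<0$. This forces $\lambda=1$ and $m\ge0$, hence $m=d$. So the step satisfies (7) for large $r$, which proves the claim.

*Step 4: The speed cannot drift.* During one step, and after the last one, $\mu$ changes by $o(1)$. Hence the numbers of complete steps in $[s_2,s_3]$ and in $[s_4,s_5]$ both tend to infinity.

Put $\Delta_j=t_{j+1}-t_j$ and $w_j=\Delta_j/(\Delta_{j-1}+\Delta_j)$. Fix $u$, and apply convexity of $\ell_y$ at $t_{j-1},t_j,t_{j+1}$ with $y=\mu(t_j)+u\,\sigma(t_j)$. By (7), uniformly in $j$,

$$\rho(u)\le w_j\,\rho(u+d)+(1-w_j)\,\rho(u-d)+o(1).$$

Suppose $\rho(u)>\frac12\rho(u+d)+\frac12\rho(u-d)$. The right side above is affine in $w_j$, so all $w_j$ lie on the same side of $\frac12$ and are bounded away from it. The $\Delta_j$ then either all grow or all shrink by at least a fixed factor from one step to the next.

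Each $\Delta_j$ is at most $1$, and the steps covering $[s_3,s_4]$ have an unbounded number of steps both before and after them. Their total length thus tends to zero, contradicting $s_3<s_4$. So $\rho$ is midpoint convex. Being continuous, it is convex. $\square$

### A.5 Proof of Theorem 3

Fix $0<\beta<\min(\alpha,1)$, so that $\rho(u)\ge|u|^\beta-O(1)$. We write $\asymp$ for equality up to constant factors.

*Step 1: Global moments.* Assouad (1983) proved that if $(E,d)$ is a doubling metric space and $0<t<1$, then $(E,d^t)$ has a bi-Lipschitz embedding into a Euclidean space. So there is a map $\xi:\mathbb R\to\mathbb R^n$ with

$$|\xi(s)-\xi(t)|^2\asymp|s-t|^\beta. \tag{8}$$

Let $\zeta$ be a smooth probability density supported in $[-1,1]$, and define

$$E_y(z)=\sigma^{-\beta}\int|\xi(\mu+\sigma t)-\xi(y)|^2\,\zeta(t)\,dt\ \asymp\ 1+\Big|\frac{y-\mu}\sigma\Big|^\beta.$$

Expanding the square shows that the functions $E_y$ for $y\in\mathbb R$, together with $1$, $\log\sigma$ and $\sigma^{-\beta}$, span a finite-dimensional space $\mathcal F_0$. For suitable $c_0,C_0>0$,

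$$A_y:=\log\sigma+c_0E_y-C_0\le\ell(\cdot,y).$$

We will *recenter* at points $z_0=(\mu_0,\sigma_0)$, which means using the coordinates $z_0^{-1}z$ and $(y-\mu_0)/\sigma_0$. This shifts all losses and entropies by $\log\sigma_0$. It replaces $\xi$ by $\sigma_0^{-\beta/2}\xi(\mu_0+\sigma_0\,\cdot)$, which satisfies (8) with the same constants. Our estimates use $\xi$ only through (8), so they are uniform in $z_0$. In particular, moving derivatives onto $\zeta$ shows that $E_y$ has $C^3$ norm $O(1+|y|^\beta)$ on compact sets.

Let $\mathcal F\supseteq\mathcal F_0$ be a finite-dimensional space of continuous functions, to be chosen in Step 5. Let $\varphi$ list a basis of $\mathcal F$, and define $L$ by (3). Then $L$ is convex in $\theta$ and upper semicontinuous in $y$. Fix $\theta$ and a measure $\nu$ representing it. Integrals of members of $\mathcal F$ depend only on $\theta$, so

$$F\in\mathcal F,\quad F\le\ell(\cdot,y)\quad\Longrightarrow\quad L(\theta,y)\ge\int F\,d\nu. \tag{9}$$

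The constants in Steps 2 and 3 depend neither on $\mathcal F$ nor on $\theta$.

*Step 2: A uniform tail bound.* Define $s$ by $s^{-\beta}=\int\sigma^{-\beta}d\nu$. Jensen's inequality gives $\int\log\sigma\,d\nu\ge\log s$. Moreover, $\int E_y\,d\nu=s^{-\beta}\,\mathbb E|\Xi-\xi(y)|^2$ for a bounded random vector $\Xi$. If $y_0$ minimizes this expression, then $|\xi(y)-\xi(y_0)|^2\le4\,\mathbb E|\Xi-\xi(y)|^2$. Hence (9) with $F=A_y$ gives

$$L(\theta,y)\ge\log s+c_1|(y-y_0)/s|^\beta-C_0.$$

Thus $L$ is finite and $Z=\int e^{-L(\theta,y)}dy\in(0,\infty)$. Put $P=e^{-L(\theta,\cdot)}/Z$, and assume until further notice that $Z\ge\frac12$. After recentering at $(y_0,s)$,

$$P(y)\le C_2\exp(-c_2|y|^\beta). \tag{10}$$

For densities obeying (10), $\int\min(P,p_e)$ is uniformly bounded below. By (F1), $\int\min(P,p_z)\to0$ uniformly as $z$ leaves compact sets. So an $L^1$-nearest $p_z$ exists, and its parameter lies in a fixed compact set. Recenter there. Then (10) still holds with new constants, $|h(P)|$ is uniformly bounded, and

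$$\|P-p_z\|_1\ge\max\big\{\operatorname{dist}(P),\tfrac12\|p_z-p_e\|_1\big\}\quad\text{for all }z. \tag{11}$$

*Step 3: A minorant with a margin.* In these coordinates, let $W=E_0+\sigma^{-\beta}+\beta\log\sigma\in\mathcal F_0$. Then $W\ge1$ and

$$W\asymp1+\sigma^{-\beta}(1+|\mu|^\beta)+(\log\sigma)_+,$$

so $W\to\infty$ as $z$ leaves compact sets.

By (10), $\mathbb E_P|Y-\mu|^\beta\asymp1+|\mu|^\beta$. Also, $-\log\sigma=o(\sigma^{-\beta})$ as $\sigma\to0$. Hence $\mathbb E_PA_Y(z)\ge c\,W(z)-O(1)$. So there is a compact neighborhood $K_1$ of $e$ outside which $\mathbb E_PA_Y(z)-h(P)\ge c_3W(z)$.

Take a smooth, compactly supported $\chi:\mathbb H\to[0,1]$ equal to $1$ on $K_1$, and put

$$\hat A_y=A_y+\chi\,\big(\ell(\cdot,y)-A_y\big),\qquad\hat W=W+\chi\,\big(|z-e|^2-W\big).$$

Then $A_y\le\hat A_y\le\ell(\cdot,y)$ and $\hat W\ge\min(1,|z-e|^2)$. We claim that

$$\mathbb E_P\hat A_Y(z)-h(P)\ge c_4\big(\hat W(z)+\operatorname{dist}(P)^2\big)\quad\text{for all }z\in\mathbb H. \tag{12}$$

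Outside $K_1$, this follows from the previous bound, since $\hat W+\operatorname{dist}(P)^2=O(W)$. On $K_1$, the left side is $\mathrm{KL}(P\|p_z)$, and the claim follows from Pinsker's inequality, (11) and (F2).

*Step 4: Local moments.* We claim that for each $\varepsilon>0$ there is one finite-dimensional space $\mathcal F_1$ of continuous functions with the following property. After recentering at any $z_0$, every $C^3$ function $G$ supported in $\operatorname{supp}\chi$ has an approximation $\tilde G\in\mathcal F_1$ with

$$|G-\tilde G|\le\varepsilon\,\|G\|_{C^3}\,\hat W\quad\text{on }\mathbb H. \tag{13}$$

Assume $\|G\|_{C^3}=1$. Let $\Gamma=\{(j2^i,2^i):i,j\in\mathbb Z\}$ and $K_0=[0,1]\times[1,2]$. Every $z_0$ lies in $\gamma K_0$ for some $\gamma\in\Gamma$. Written in coordinates centered at $\gamma$, all the functions $G$ have bounded $C^3$ norm and are supported in $K'=K_0\cdot\operatorname{supp}\chi$. By the Arzelà–Ascoli theorem, they have a finite $\varepsilon'$-net in $C^2$.

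Fix a smooth cutoff $\chi'$ equal to $1$ near $K'$, with compact support $K''$. Let $\mathcal E$ be spanned by the net and by $\chi'$, $\chi'\mu$ and $\chi'\sigma$. Correcting a net point by these three functions gives $G_1\in\mathcal E$ with $\|G-G_1\|_{C^2}=O(\varepsilon')$ and with the same value and gradient as $G$ at $z_0$. For small $\varepsilon'$, Taylor's theorem gives $|G-G_1|\le\frac\varepsilon2\hat W$, and $|G_1|\le2$.

It remains to reuse $\mathcal E$ across $\Gamma$. The translates of a compact set contain a uniformly bounded number of points of $\Gamma$. So for any compact $K_2$, the graph joining distinct $\gamma,\gamma'$ when $\gamma^{-1}\gamma'\in K_2\cup K_2^{-1}$ has bounded degree. Color it properly with finitely many colors. Let $\mathcal F_1$ be spanned by the locally finite sums

$$z\mapsto\sum_{\gamma'\text{ of one color}}G_1(\gamma'^{-1}z),\qquad G_1\in\mathcal E,$$

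written in the original coordinates. Take for $\tilde G$ the sum over the color of $\gamma$.

If $K_2\supseteq K''K''^{-1}$, the summands have disjoint supports. In coordinates centered at $z_0$, the set $\{\hat W\le4/\varepsilon\}$ lies in a fixed compact set $K_3$. If also $K_2\supseteq K_0K_3K''^{-1}$, the summands with $\gamma'\ne\gamma$ vanish on $K_3$. Together they contribute at most $\frac\varepsilon2\hat W$, which proves (13).

*Step 5: Conclusion.* Take $\mathcal F=\mathcal F_0+\mathcal F_1$. The function $\hat W-W$ has bounded $C^3$ norm. For small $\varepsilon$, (13) therefore yields $V\in\mathcal F$ with $\frac12\hat W\le V\le2\hat W$.

By Assumption 2, $\|\hat A_y-A_y\|_{C^3}\le b(y)$ for a fixed polynomial $b$. So there is $F_y\in\mathcal F$ with $|F_y-\hat A_y|\le\varepsilon b(y)\hat W$, and

$$\hat A_y-5\varepsilon b(y)\hat W\ \le\ F_y-2\varepsilon b(y)V\ \le\ \ell(\cdot,y).$$

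By (9), $L(\theta,y)\ge\int(\hat A_y-5\varepsilon b(y)\hat W)\,d\nu$. By (10), $\mathbb E_Pb(Y)$ is bounded by a constant that does not depend on $\mathcal F$. We may thus fix $\varepsilon$ in advance so that $5\varepsilon\,\mathbb E_Pb(Y)\le c_4$. Now (12) gives

$$-\log Z=\mathbb E_PL(\theta,Y)-h(P)\ge c_4\operatorname{dist}(P)^2.$$

We have shown this whenever $Z\ge\frac12$, so $Z\le1$ for every $\theta$. For any density $P'$,

$$\mathbb E_{P'}\big[L(\theta,Y)+\log P'(Y)\big]=\mathrm{KL}(P'\|P)-\log Z.$$

If $Z\ge\frac12$, this is at least $\frac12\|P'-P\|_1^2+c_4\operatorname{dist}(P)^2$. Otherwise it is at least $\log2$. Both bounds imply (1).

Finally, $L(\varphi(z),\cdot)\le\ell(z,\cdot)$ by (3). Since $Z\le1$, equality holds almost everywhere. By upper semicontinuity in $y$, it holds everywhere. $\square$

### A.6 Proof of Theorem 4

**Part 1.** If $q$ is log-concave, then (2) and Lemma 1 give $\kappa(q)\le2$.

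Conversely, take a sound convex score with $k\le2$ outputs. By Theorem 1, the continuous map $z\mapsto\theta_z$ is injective. Invariance of domain shows that $k=2$ and that the image $O$ is open, so $O\subseteq\operatorname{int}C$.

Suppose $\theta_{z_n}\to\theta\in\operatorname{int}C$. Convex functions are continuous at $\theta$, so $\ell(z_n,y)$ has a finite limit for almost every $y$. By (F1), $(z_n)$ has an accumulation point $z\in\mathbb H$, and $\theta=\theta_z$. Hence $O$ is also closed in $\operatorname{int}C$, and so $O=\operatorname{int}C$.

The inverse map $\pi:\operatorname{int}C\to\mathbb H$ is surjective. It makes $\ell(\pi(\cdot),y)$ convex for almost every $y$, and by continuity of $\rho$ for every $y$. By Theorem 2, $q$ is log-concave.

**Part 2.** If $\alpha>0$, then Theorem 3 and Lemma 1 give $\kappa(q)<\infty$. It remains to exclude a sound convex score with $k$ outputs and $k\alpha<1$. We will find a single output that fits many distant locations at once, and use it in the anti-causal direction.

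By reflection, assume $\alpha=\alpha_+$. Replace $L$ by $(L-\Lambda_0)/c$. This preserves convexity and (4), and gives $L(\theta_z,y)=\ell(z,y)$ for almost every $y$.

*Step 1: Parameters.* Choose $\eta>\alpha$ and $\delta>0$ such that

$$\Pr(|N|>t)=O(t^{-\delta})\quad\text{and}\quad\eta\,(k+1/\delta)<1.$$

If $\alpha=0$, take $\delta$ from Assumption 1 and $\eta$ small. If $\alpha>0$, we may take $\delta$ arbitrarily large. Also choose $\eta'>\alpha_-$, with $\eta'<\delta$ if $\alpha_-=0$. Then $V(u)=1+u_+^\eta+u_-^{\eta'}$ satisfies $\rho=O(V)$ and $\mathbb EV(N)<\infty$.

For large $n$, put

$$D=n^{1/(k\delta)},\qquad T=nD,\qquad\tau=T^{-\eta},\qquad\varepsilon=T^{-\eta-\eta'}.$$

Then $n\tau^k$ is a positive power of $n$, and $T^\eta D^{-\delta}\to0$.

*Step 2: One output fits many locations.* For $j\le n$, let $\theta_j=\theta_{(jD,1)}$ and

$$K_j=\operatorname{conv}(\theta_1,\dots,\theta_j),\qquad K_j'=(1-\varepsilon)K_j+\varepsilon K_n.$$

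Measure volume in the affine hull of $K_n$. The sets $K_j'\supseteq K_j$ increase with $j$, and their volumes lie between $\varepsilon^k\operatorname{vol}K_n$ and $\operatorname{vol}K_n$. So on some block of $n/O(\log n)$ consecutive indices, the volume varies by a factor of at most $2$.

For $j$ in this block, the set $(1-\tau)\theta_j+\tau K_j'$ lies in the block's largest set $K'_{j^*}$ and fills at least a fraction $\tau^k/2$ of it. Hence some point $\theta^*$ belongs to at least $n\tau^k/O(\log n)$ of these sets, and this number tends to infinity.

Fix $m$. For large $n$, select $m+1$ of these indices, and call their locations $\mu_0<\dots<\mu_m$. By convexity, for each $i$ and almost every $u$,

$$L(\theta^*,\mu_i+u)\le(1-\tau)\rho(u)+\tau(1-\varepsilon)\max_{0\le t\le T}\rho(u+t)+\tau\varepsilon\max_{|t|\le T}\rho(u+t)\le C_0V(u), \tag{14}$$

where $C_0$ depends on neither $m$ nor $n$.

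*Step 3: A reversed pair.* Let $J_i=\mu_0+(\frac{i-1}m,\frac im]$ for $1\le i\le m$, and let $J$ be their union. Put $g=1$, $f=\mu_i$ on $J_i$, and $f=\mu_0$ outside $J$. Take the pair of Lemma 2. Its forward risk is $\mathbb E\rho(N)$.

We can write $X=\mu_I+U$ with a random index $I$ and an independent $U\sim q$. Stationarity gives $\Pr(I=0)=1-\Pr(X\in J)$. With $b=\int_0^1q$, we also have $\Pr(X\in J)\ge b\Pr(I=0)$. Therefore $\Pr(X\in J)\ge b/(1+b)$.

In the backward direction, let $r(y)=\theta_{(\mu_0+i/m,\,1/m)}$ if $|y-\mu_i|<D/2$ for some $i\ge1$, and $r(y)=\theta^*$ otherwise. We bound the loss $L(r(Y),X)$ in three cases.

- If $|N|<D/2$ and $X\in J$, it is at most $\max_{[-1,0]}\rho-\log m$.
- If $|N|<D/2$ and $X\notin J$, it is at most $C_0V(U)$, by (14).
- If $|N|\ge D/2$, it is at most $C_mT^\eta V(U)$ with $C_m$ independent of $n$. This follows from (14) and $0\le\mu_I-\mu_0\le T$.

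The last event is independent of $(I,U)$ and has probability $O(D^{-\delta})$. As $n\to\infty$, the backward risk is therefore at most

$$C_1-\frac b{1+b}\log m+o(1),$$

where $C_1$ does not depend on $m$. For large $m$, and then large $n$, this is smaller than $\mathbb E\rho(N)$. That contradicts (4). $\square$
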